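\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb{R}}

\title{Optimizing over all antimicrobial dosing schedules:\\ nonlinear growth with one-compartment pharmacokinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eradication of a microbial infection with the least cumulative dose, or equivalently the least area under the concentration curve (AUC), for a saturating concave or sigmoidal kill curve $k$ and linear one-compartment pharmacokinetics. For exponential microbial growth, Katriel found the best schedule consisting of a bolus and a constant infusion, and conjectured that no other schedule does better. We prove this conjecture as a special case of a result on nonlinear growth. Any nonnegative measure is admitted as a schedule, and the net growth rate may depend on the microbial load, provided it stays strictly between zero and the maximal kill rate. Optimal schedules exist and contain exactly one bolus. If the growth rate is a unimodal function of the load, or if $c/k(c)$ is convex, the optimal schedule is unique. We then construct it, give a formula for its AUC, and show that stopping it early is optimal for every smaller target. For a Hill kill curve, the formula holds for all admissible growth laws if and only if the Hill exponent is at least one. Under logistic growth the optimal infusion is never interrupted, whereas a saturable immune response can make an interruption optimal.
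\end{abstract}

\section{Introduction}

Mechanism-based models of antimicrobial treatment couple the time course of the drug concentration to the growth and killing of microbes \citep{czock,nielsen}. Within such a model one can ask for the most economical treatment. Low concentrations lose ground to microbial growth, and high concentrations waste drug because killing saturates, so the answer is not evident even for simple models.

\citet{katriel} treated this question analytically for an exponentially growing population. His Theorem 1 shows that, if the concentration can be prescribed freely, the area under the concentration curve ($AUC$) is minimized by holding a certain constant concentration until eradication. No dosing schedule produces this ideal profile, since a drug leaves the body gradually. His Theorem 3 therefore optimizes over the two-parameter family of \emph{bolus+continuous} schedules, made of a loading dose and a constant infusion. He conjectured that nothing is gained by leaving this family. He also asked how density-dependent growth and the immune response alter the optimum, and whether intermittent dosing can ever be optimal. For related chemotherapy models with nonlinear growth, \citet{leszczynski} and \citet{ledzewicz} obtained information on optimal controls from first-order necessary conditions.

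The question addressed here is the following:
\begin{itemize}
\item[] When the microbial growth rate depends on the microbial load, which schedule, among \emph{all} combinations of boluses and time-varying infusions, eradicates the infection with the least drug?
\end{itemize}

We keep Katriel's assumptions on the kill curve $k$ and his one-compartment pharmacokinetics. The net growth rate may be any continuously differentiable function of the load that lies strictly between $0$ and the maximal kill rate, from the initial load down to the target (section \ref{model}). In the first part of the work (sections \ref{ideal} and \ref{structure}) we assume nothing more, and obtain the following.
\begin{itemize}
\item[(i)] The ideal profile is a feedback law: at each moment it uses the concentration that is optimal for the current growth rate (Theorem \ref{thideal}).
\item[(ii)] An optimal dosing schedule exists. Any such schedule has exactly one bolus, given at the start, and infuses drug only while the concentration equals its ideal value (Theorem \ref{thstruct}).
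\end{itemize}
These facts do not say when the infusion should be on. The second part (sections \ref{solution} and \ref{hill}) decides this when the growth rate is a unimodal function of the load, or when $c/k(c)$ is convex. The first condition covers exponential, logistic and Gompertz growth, and saturable immune killing combined with exponential or logistic growth. The second covers Hill curves with exponent $\gamma\ge1$.
\begin{itemize}
\item[(i)] Under either condition the optimal schedule is unique. It and its $AUC$ are expressed through the response to a single bolus, and the same schedule, stopped earlier, is optimal for each smaller target. This is our main result, Theorem \ref{main}.
\item[(ii)] For exponential growth this schedule is Katriel's, which proves his conjecture (Corollary \ref{conj}).
\item[(iii)] With a saturable immune response, the optimal schedule can withhold the drug and resume it later. For suitable monotone growth laws and targets it does so arbitrarily many times.
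\item[(iv)] The two conditions cannot both be dropped. For each Hill exponent $\gamma<1$, the formula for the $AUC$ fails for some growth law (Proposition \ref{sharp}).
\end{itemize}
The main step converts the pharmacokinetic constraint into a monotonicity constraint, of the kind met in the `ironing' method of \citet{myerson} and in isotonic regression. Section \ref{discussion} describes this connection and the limitations of the model.

\section{The pharmacodynamic model}\label{model}

Let $C(t)\ge0$ be the antimicrobial concentration, and let $AUC=\int_0^\infty C(t)\,dt$. The microbial population obeys
$$\frac{dB}{dt}=[g(B)-k(C(t))]B,\qquad B(0)=B_0,$$
where $g(B)$ is the net per capita growth rate without the drug. We work with the log-reduction $y=\ln(B_0/B)$. Setting $r(y)=g(B_0e^{-y})$, we have
\begin{equation}\label{ode}
\dot y=q(y,C(t)),\qquad y(0)=0,\qquad q(y,c)=k(c)-r(y).
\end{equation}
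A target $L>0$ is given; a reduction by the factor $10^{LR_{target}}$ corresponds to $L=\ln(10)\,LR_{target}$. A treatment \emph{eradicates} the infection if $y$ reaches $L$, and $T$ denotes the first time at which it does.

The following assumptions are in force throughout. The first three are those of \citet{katriel}, in whose model $r$ is constant.
\begin{itemize}
\item[(A1)] $k$ is continuous and increasing on $[0,\infty)$, twice differentiable on $(0,\infty)$, and $k(0)=0$.
\item[(A2)] $k(c)\to k_{max}<\infty$ as $c\to\infty$.
\item[(A3)] For some $c_{infl}\ge0$ we have $k''>0$ on $(0,c_{infl})$ and $k''<0$ on $(c_{infl},\infty)$. Thus $k$ is concave ($c_{infl}=0$) or sigmoidal.
\item[(G)] $r$ is continuously differentiable, and $0<r(y)<k_{max}$ for $0\le y\le L$.
\end{itemize}
By (A1) and (A3), $k'>0$ on $(0,\infty)$. The upper bound in (G) is needed for eradication to be possible. The lower bound says that the untreated infection grows at every load in the relevant range.

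\begin{example}
Logistic growth, $g(B)=r_0(1-B/K)$, and Gompertz growth, $g(B)=r_0\ln(K/B)$, make $r(y)$ increasing. Saturable immune killing (see \citealp{drusano}),
\begin{equation}\label{immune}
g(B)=r_0-\frac{\kappa}{1+B/B_{50}},
\end{equation}
makes $r(y)$ decreasing. If $r_0$ in \eqref{immune} is replaced by the logistic term, then $g$ is concave, so $r(y)$ is monotone or first rises and then falls.
\end{example}

Let $z(y)$ be the minimal inhibitory concentration at reduction $y$, defined by $k(z(y))=r(y)$, and write $z_0=z(0)$. For $c>z(y)$, the $AUC$ spent per unit of log-reduction is
$$G(y,c)=\frac{c}{q(y,c)}.$$
Put $h(c)=k(c)-ck'(c)$. Lemma 1 of \citet{katriel} states that, for each constant $r\in(0,k_{max})$, the function $(k(c)-r)/c$ has exactly one critical point in $(0,\infty)$. This point is its global maximizer, exceeds $c_{infl}$, and is the only solution of $h(c)=r$. We denote it by $c_{opt}(y)$ when $r=r(y)$. Thus
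\begin{equation}\label{sign}
G_c=\frac{h(c)-r(y)}{q^2}\quad\text{has the sign of }c-c_{opt}(y),\qquad
G(y,c_{opt}(y))=\frac1{k'(c_{opt}(y))}.
\end{equation}
Since $h'=-ck''>0$ on $(c_{infl},\infty)$, the value $c_{opt}(y)$ is a strictly increasing and differentiable function of $r(y)$. Table \ref{notation} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{ll}
Symbol & Description\\ \hline
$y$, $L$ & Log-reduction of the load, and its target value.\\
$r(y)$, $q(y,c)$ & Growth rate without drug, and net kill rate.\\
$z(y)$, $c_{opt}(y)$ & Minimal inhibitory and ideal concentrations.\\
$\nu$, $D$, $\mu$ & Dosing schedule, cumulative dose, and elimination rate.\\
$u(y)$ & Infusion rate that maintains the ideal concentration, see \eqref{track}.\\
$Y(b)$ & Largest log-reduction produced by a single bolus $b$.\\
$\Gamma(y,b)$ & Concentration left from that bolus when the reduction reaches $y$.\\
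$w(y,b)$ & The derivative $\Gamma_b$, see \eqref{w}.\\ \hline
\end{tabular}
\caption{Notation}\label{notation}
\end{table}

\section{Optimizing treatment: the ideal profile under nonlinear growth}\label{ideal}

We first disregard pharmacokinetics.

\begin{prob}\label{p1}
Among all nonnegative $C\in L^1[0,\infty)$ that eradicate the infection, find one with minimal $AUC$.
\end{prob}

\begin{theorem}\label{thideal}
Assume (A1)--(A3) and (G). Up to null sets, Problem \ref{p1} has exactly one solution: $C(t)=c_{opt}(y(t))$ until $y$ reaches $L$, and $C(t)=0$ afterwards. Its $AUC$ is
$$AUC_{ideal}=\int_0^L\frac{dy}{k'(c_{opt}(y))}.$$
\end{theorem}

The ideal concentration is therefore constant only when $r$ is constant on $[0,L]$. It rises during treatment under logistic growth and falls under \eqref{immune}. The proof applies the inequality behind Theorem 1 of \citet{katriel} at each load separately.

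\begin{proof}[Proof of Theorem \ref{thideal}]
Let $C$ eradicate the infection, and let $t_0$ be the last zero of $y$ before $T$. On $[t_0,T]$, the maximizing property of $c_{opt}$ gives $\dot y\le k'(c_{opt}(y))\,C$, with equality only where $C=c_{opt}(y)$. Hence
$$AUC\ge\int_{t_0}^TC\,dt\ge\int_{t_0}^T\frac{\dot y\,dt}{k'(c_{opt}(y))}=AUC_{ideal}.$$
Equality holds exactly when $C=c_{opt}(y)$ a.e.\ on $[t_0,T]$ and $C=0$ a.e.\ elsewhere. Since $r(0)>0$, this forces $t_0=0$. The stated profile does reach $L$, because $q(y,c_{opt}(y))$ is positive and continuous on $[0,L]$.
\end{proof}

\section{Pharmacokinetic considerations: the structure of optimal schedules}\label{structure}

We now assume one compartment with elimination rate $\mu>0$, and measure doses per unit volume of distribution. A \emph{schedule} is a finite nonnegative Borel measure $\nu$ on $[0,\infty)$, whose atoms are the boluses. Its cumulative dose is $D=\nu([0,\infty))$, and
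\begin{equation}\label{pk}
C(t)=\int_{[0,t]}e^{-\mu(t-s)}\,\nu(ds),\qquad AUC=\frac D\mu .
\end{equation}

\begin{prob}\label{p2}
Among all schedules that eradicate the infection, find one with minimal $AUC$.
\end{prob}

To keep $C=c_{opt}(y)$, one must infuse at the rate $\dot C+\mu C=u(y)$, where
\begin{equation}\label{track}
u(y)=\mu\,c_{opt}(y)+c_{opt}'(y)\,q(y,c_{opt}(y)).
\end{equation}
This rate is negative if the ideal concentration falls faster than the drug is eliminated.

\begin{theorem}\label{thstruct}
Assume (A1)--(A3) and (G). Problem \ref{p2} has a solution, and every solution has the following properties.
\begin{itemize}
\item[(i)] $\dot y>0$ on $[0,T)$, and $C(T)=z(L)$.
\item[(ii)] It consists of a bolus at $t=0$, of size $C(0)\in(z_0,c_{opt}(0)]$, and an absolutely continuous infusion whose support $S$ is a compact, possibly empty, subset of $[0,T)$.
\item[(iii)] $C(t)=c_{opt}(y(t))$ for all $t\in S$, and the infusion rate is $u(y(t))$ for a.e.\ $t\in S$.
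\end{itemize}
\end{theorem}

In particular, a schedule with two or more boluses is never optimal. Interruptions of dosing, on the other hand, can be unavoidable.

\begin{corol}\label{pauses}
Assume (A1)--(A3) and (G), and set
$$z_-=\min_{[0,L]}z,\qquad c_+=\max_{[0,L]}c_{opt},\qquad W=\frac1\mu\int_{z_-}^{c_+}\frac{k(c)}c\,dc .$$
Let $0<y_1<\dots<y_N<y_{N+1}=L$. Suppose that, for $1\le j\le N$, we have $y_{j+1}-y_j>W$ and $u<0$ in a neighbourhood of $y_j$. Then, for each such $j$, every solution of Problem \ref{p2} gives no drug while $y$ is near $y_j$, and infuses a positive amount while $y_j<y<y_{j+1}$.
\end{corol}

We begin the analysis with a reduction. Call an eradicating schedule \emph{direct} if $y>0$ on $(0,T]$ and $\nu([T,\infty))=0$. Any other eradicating schedule can be replaced by a direct one of strictly smaller dose. Indeed, drug given in $[T,\infty)$ can be omitted. If the last zero $t_0$ of $y$ before $T$ is positive, then $\int_0^{t_0}C\,dt>0$ because $r(0)>0$, so
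$$C(t_0)=\nu([0,t_0])-\mu\int_0^{t_0}C\,dt<\nu([0,t_0]).$$
It is then cheaper to give the bolus $C(t_0)$ at time $0$ and to advance the later doses by $t_0$.

Consequently the solutions of Problem \ref{p2} depend only on the restriction of $r$ to $[0,L]$. \emph{From now on we modify $r$ outside $[0,L]$} so that $r\in C^1(\Real)$, $r'$ is bounded, and $0<r_-\le r\le r_+<k_{max}$ for some constants $r_\pm$.

The next proof uses the variations that underlie the Pontryagin maximum principle. We carry them out directly, since the controls are measures.

\begin{proof}[Proof of Theorem \ref{thstruct}]
\emph{Existence.} A sufficiently large bolus eradicates the infection, since $r_+<k_{max}$. Take a minimizing sequence $\nu_n$ of direct schedules. By (A1) and (A2) there is $M$ with $k(c)\le r_-/2+Mc$ for all $c\ge0$. Integrating \eqref{ode} gives
$$0<L\le M\cdot AUC_n-\tfrac12r_-T_n,$$
so the times $T_n$ are bounded. Along a subsequence, $T_n\to T_\infty$, and $\nu_n$ converges weakly on a compact interval to a measure whose mass is the infimal dose. By \eqref{pk}, $C_n(t)\to C(t)$ whenever $t$ is not an atom of the limit. Dominated convergence and Gronwall's inequality give $y_n\to y$ locally uniformly. Hence $y(T_\infty)=L$, and the limit is a solution.

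Now let $\nu$ be any solution, with dose $D$. It is direct, so $C(0)\ge z_0$, and on $[0,T]$ the function $C$ takes values in the compact interval $[z_0e^{-\mu T},D]$. No schedule of dose $D$ can give $y>L$ at any time, since a slightly scaled-down copy of it would still eradicate the infection. Define
$$p(t)=\exp\Big(-\int_t^Tr'(y(s))\,ds\Big),\qquad
\psi(s)=\int_s^Tp(t)\,k'(C(t))\,e^{-\mu(t-s)}\,dt .$$
Suppose that $y(s)$ is changed by $\Delta y$ and that $C$ is changed on $[s,T]$ by $\Delta C$, both uniformly $O(\epsilon)$. Linearizing \eqref{ode} shows that $y(T)$ changes by
\begin{equation}\label{lin}
p(s)\,\Delta y+\int_s^Tp\,k'(C)\,\Delta C\,dt+o(\epsilon),
\end{equation}
uniformly in $s$.

\emph{Moving part of the dose.} For $s\in[0,T]$ and small $\epsilon>0$, the schedule $(1-\epsilon)\nu+\epsilon D\delta_s$ has dose $D$. By \eqref{lin}, applied on $[0,T]$, and Fubini's theorem, it changes $y(T)$ by $\epsilon[D\psi(s)-\int\psi\,d\nu]+o(\epsilon)$. This change cannot be positive, so $\int\psi\,d\nu\ge D\max\psi$. Therefore
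\begin{equation}\label{supp}
\psi\text{ attains its maximum over }[0,T]\text{ at every point of }\operatorname{supp}\nu .
\end{equation}
Since $\psi>0$ on $[0,T)$ and $\psi(T)=0$, the support is a compact subset of $[0,T)$.

\emph{Shifting the later doses.} Let $s\in(0,T)$ not be an atom of $\nu$. Translate the part of $\nu$ in $(s,\infty)$ by a small $\epsilon$ of either sign, and let $C_\epsilon,y_\epsilon$ be the resulting functions. They agree with $C,y$ on $[0,s-|\epsilon|]$. On $[s-|\epsilon|,s+2|\epsilon|]$, both $C_\epsilon$ and $C$ equal $C(s)+o(1)$ uniformly. With $s_\epsilon=s+|\epsilon|$, it follows that
$$y_\epsilon(s_\epsilon+\epsilon)-y(s_\epsilon)=\epsilon\,q(y(s),C(s))+o(\epsilon).$$
For $t\ge s_\epsilon$, \eqref{pk} gives
$$C_\epsilon(t+\epsilon)-C(t)=(e^{-\mu\epsilon}-1)\,C(s)\,e^{-\mu(t-s)}.$$
Since \eqref{ode} depends on time only through $C$, we may apply \eqref{lin} on $[s_\epsilon,T]$ to $y_\epsilon(\cdot+\epsilon)$. This yields
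$$y_\epsilon(T+\epsilon)-L=\epsilon\,\big[p(s)\,q(y(s),C(s))-\mu C(s)\psi(s)\big]+o(\epsilon).$$
The left side is nonpositive for both signs of $\epsilon$, so
\begin{equation}\label{ham}
p(s)\,q(y(s),C(s))=\mu\,C(s)\,\psi(s).
\end{equation}
The function $C$ is right-continuous, and it is continuous at $T$. Taking one-sided limits, we see that \eqref{ham} holds on all of $[0,T]$, and that for $s>0$ it also holds with $C(s-)$ in place of $C(s)$. The sign of $\psi$ now gives (i) and $C(0)>z_0$.

\emph{Form of the schedule.} By \eqref{ham}, the one-sided derivatives of $\psi$ are
$$\dot\psi(s\pm)=\mu\psi(s)-p(s)k'(C(s\pm))=p(s)\,\frac{h(C(s\pm))-r(y(s))}{C(s\pm)} .$$
By \eqref{sign} they have the signs of $C(s\pm)-c_{opt}(y(s))$. Thus \eqref{supp} gives $C(0)\le c_{opt}(0)$, and
$$C(s)\le c_{opt}(y(s))\le C(s-)$$
at every positive $s\in\operatorname{supp}\nu$. Since $C(s)-C(s-)=\nu(\{s\})\ge0$, both inequalities are equalities. Hence there is no bolus after time $0$, $C$ is continuous, $y$ is $C^1$, and $C=c_{opt}\circ y$ on the support $S$ of $\nu-C(0)\delta_0$.

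The function $c_{opt}\circ y$ is differentiable everywhere, so it maps null sets to null sets. Off $S$, the function $C$ is smooth. Thus $C$ is continuous, has bounded variation, and maps null sets to null sets. By the Banach--Zarecki theorem, these three properties imply absolute continuity. The infusion therefore has the density $\dot C+\mu C$. Almost everywhere on $S$ the derivatives of $C$ and $c_{opt}\circ y$ agree, so this density equals $u(y)$ there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pauses}]
The infusion rate is nonnegative, so by Theorem \ref{thstruct}(iii) nothing is infused while $u(y)<0$. The theorem also gives $z_-\le C\le c_+$ on $[0,T]$, because $C$ decreases off $S$. On a subinterval of $[0,T]$ without dosing we have $\dot C=-\mu C$, so $y$ gains at most $\int k(C)\,dt\le W$ there. The passage from $y_j$ to $y_{j+1}$ therefore requires drug.
\end{proof}

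\section{The optimal dosing schedule}\label{solution}

The solution will be expressed through the response to a single bolus $b>z_0$, for which $C(t)=be^{-\mu t}$. In the absence of dosing,
\begin{equation}\label{cross}
\dot y=0\quad\Rightarrow\quad\ddot y=-\mu Ck'(C)<0 .
\end{equation}
After the bolus, $\dot y$ is initially positive and eventually negative, so it vanishes exactly once. Let $Y(b)$ be the value of $y$ at that time. By comparison and continuous dependence, $Y$ is continuous and strictly increasing. Moreover $Y(z_0+)=0$ by \eqref{cross}, and $Y(b)\to\infty$ as $b\to\infty$. The smallest single bolus that eradicates the infection is thus
$$b^*=Y^{-1}(L).$$

For $0\le y<Y(b)$, let $\Gamma(y,b)$ be the concentration at the moment when the reduction first equals $y$. Then
\begin{equation}\label{gamma}
\Gamma_y=-\mu\,G(y,\Gamma),\qquad\Gamma(0,b)=b .
\end{equation}
Since $G$ is $C^1$, so is $\Gamma$, and
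\begin{equation}\label{w}
w(y,b):=\Gamma_b(y,b)=\exp\Big(-\mu\int_0^yG_c(v,\Gamma(v,b))\,dv\Big).
\end{equation}
A small dose $w(y,b)\,db$, given at reduction $y$, leads to the same state $(y,C)$ as enlarging the initial bolus by $db$. We may therefore regard $w$ as the price of the increment $db$ at reduction $y$. Define the lowest price and the first place where it is available:
$$m(b)=\min_{0\le y<Y(b)}w(y,b),\qquad\xi(b)=\min\{y:\ w(y,b)=m(b)\}.$$
Lemma \ref{coord} below shows that these minima exist.

\begin{theorem}\label{main}
Assume (A1)--(A3), (G), and at least one of the following conditions:
\begin{itemize}
\item[(U)] for some $y_m\in[0,L]$, $r$ is nondecreasing on $[0,y_m]$ and nonincreasing on $[y_m,L]$;
\item[(K)] $c/k(c)$ is convex on $(0,\infty)$.
\end{itemize}
Then Problem \ref{p2} has exactly one solution, and the following hold.
\begin{itemize}
\item[(i)] Before eradication its concentration is $C=\Gamma(y,A_{opt}(y))$, where
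$$A_{opt}(y)=\sup\{b\in(z_0,b^*]:\ \xi(b)\le y\}.$$
\item[(ii)] The minimal $AUC$ is
\begin{equation}\label{value}
AUC_{opt}=\frac1\mu\Big[z_0+\int_{z_0}^{b^*}m(b)\,db\Big].
\end{equation}
\item[(iii)] For any target $L'\in(0,L)$, the solution is the same schedule, stopped as soon as the cumulative dose reaches $z_0+\int_{z_0}^{Y^{-1}(L')}m(b)\,db$. If this amount is less than the initial bolus, the bolus is reduced to it.
\end{itemize}
\end{theorem}

Thus every increment of $b$ is bought at its lowest price. The loading dose is $A_{opt}(0)$, drug is infused at the rate $u(y)$ where $A_{opt}$ increases, and drug is withheld where $A_{opt}$ is constant. Interruptions correspond to the jumps of $\xi$. By (iii), the target affects only the point at which treatment ends.

\begin{corol}\label{conj}
Assume (A1)--(A3) and (G), and let $r$ be nondecreasing on $[0,L]$.
\begin{itemize}
\item[(i)] If $b^*\le c_{opt}(0)$, the solution of Problem \ref{p2} is the single bolus $b^*$. Otherwise it is the bolus $c_{opt}(0)$, followed by uninterrupted infusion at the rate $u(y)$ until $y$ reaches the unique root $y_s$ of $\Gamma(y,b^*)=c_{opt}(y)$. In the latter case
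$$AUC_{opt}=\frac{c_{opt}(y_s)}\mu+\int_0^{y_s}\frac{dy}{k'(c_{opt}(y))}.$$
\item[(ii)] Let $r$ be constant, and put $\rho=\int_{z_0}^{c_{opt}}(k(c)-r)c^{-1}\,dc$. If $\rho\ge\mu L$, the solution is the single bolus $b^*$. Otherwise it is the bolus $c_{opt}$, followed by infusion at the rate $\mu c_{opt}$ for the time $(L-\rho/\mu)/(k(c_{opt})-r)$.
\end{itemize}
\end{corol}

The schedule in (ii) is the one found in Theorem 3 of \citet{katriel}. It is therefore the unique optimum among all schedules, which proves the conjecture stated in the Discussion of that paper.

The proof of Theorem \ref{main} starts by using $b$ as a coordinate in place of the concentration.

\begin{lemma}\label{coord}
The map $(y,b)\mapsto(y,\Gamma(y,b))$ is a $C^1$ diffeomorphism of $\mathcal R=\{b>z_0,\ 0\le y<Y(b)\}$ onto $\{y\ge0,\ c>z(y)\}$. Hence $\Gamma(y,\beta(y))=c_{opt}(y)$ defines a continuous function $\beta$ on $[0,\infty)$ whose graph lies in $\mathcal R$. Moreover:
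\begin{itemize}
\item[(i)] $w_y(y,b)$ has the sign of $\beta(y)-b$.
\item[(ii)] For $a\ge0$, the minimum $m_a(b)=\min_{a\le y<Y(b)}w(y,b)$ exists and is continuous on $\{b:Y(b)>a\}$. Every minimizer $v$ satisfies $\beta(v)\ge b$, with equality if $v>a$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Gamma_b>0$ and $Y$ is increasing, the map is an injective local diffeomorphism. To see that it is onto, start from a state with $y\ge0$ and $c>z(y)$, and run the dose-free dynamics backward in time. By \eqref{cross}, $\dot y$ remains positive. It is eventually bounded away from $0$, because $C\to\infty$. So $y=0$ is reached, at a concentration $b>z_0$.

Statement (i) follows from \eqref{sign} and \eqref{w}. Since $Y(\beta(y))>y$ for all $y$, we have $\beta(Y(b))>b$. Hence $w(\cdot,b)$ increases near $Y(b)$, and the minimum in (ii) exists. The conditions on a minimizer follow from (i). The function $m_a$ is upper semicontinuous, since $w$ and $Y$ are continuous. If $b_n\to b$ and $v_n$ attains $m_a(b_n)$, then the $v_n$ are bounded, and each satisfies $v_n=a$ or $\beta(v_n)=b_n$. Every limit point of $(v_n,b_n)$ therefore lies in $\mathcal R$, which gives lower semicontinuity.
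\end{proof}

Call a function $A:[0,L]\to(z_0,b^*]$ a \emph{plan} if it is continuous and nondecreasing, equals $b^*$ near $L$, and satisfies $y<Y(A(y))$ for $y<L$. For $z_0<b\le b^*$ put $\xi_A(b)=\min\{y:A(y)\ge b\}$. A direct schedule \emph{realizes} $A$ if $C(t)=\Gamma(y(t),A(y(t)))$ for $0\le t<T$.

\begin{lemma}\label{plans}
Every solution of Problem \ref{p2} realizes a plan. Every plan $A$ is realized by exactly one direct schedule, whose dose is
\begin{equation}\label{cost}
D=z_0+\int_{z_0}^{b^*}w(\xi_A(b),b)\,db .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $C=\Gamma(y,A(y))$ and $\dot y=q(y,C)$, where $A$ is continuous and locally of bounded variation. The chain rule and \eqref{gamma} give the identity of measures
\begin{equation}\label{chain}
dC+\mu C\,dt=w(y,A(y))\,d(A\circ y)\qquad\text{on }(0,T).
\end{equation}
By \eqref{pk}, the left side is the dosing measure.

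For a solution of Problem \ref{p2}, Theorem \ref{thstruct} and Lemma \ref{coord} provide such an $A$ on $[0,L)$. It is nondecreasing by \eqref{chain}. Near $L$ it equals a constant $b$, since dosing ends before $T$. Then $\dot y(T)=0$ gives $Y(b)=L$, so $b=b^*$ and $A$ extends to a plan.

Conversely, given a plan, $y(t)$ is determined by
$$t=\int_0^y\frac{dv}{q\big(v,\Gamma(v,A(v))\big)} .$$
It reaches $L$ in finite time, because the last part of the trajectory is that of the single bolus $b^*$. The required schedule is $A(0)\delta_0$ plus the nonnegative measure \eqref{chain}, and its dose is $A(0)+\int w(y,A(y))\,dA(y)$. The measure $dA$ is the image under $\xi_A$ of Lebesgue measure on $(A(0),b^*]$, and $A(\xi_A(b))=b$ on that interval. For $b\le A(0)$ we have $\xi_A(b)=0$ and $w(0,b)=1$. This gives \eqref{cost}.
\end{proof}

The right side of \eqref{value} is therefore a lower bound for the $AUC$ even without (U) or (K). To attain it, the increments of $b$ must be cheapest in the order in which they are needed. The next two lemmas establish this order.

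\begin{lemma}\label{single}
The derivative $E=\partial_b\ln w$ exists and is continuous on $\mathcal R$, and
\begin{equation}\label{Ey}
E(0,b)=0,\qquad E_y=-\mu\,G_{cc}(y,\Gamma)\,w .
\end{equation}
If (U) or (K) holds, then for $z_0<b\le b^*$ and $0\le y_1<y_2<Y(b)$,
$$\beta(y_1)\ge b=\beta(y_2)\quad\Rightarrow\quad E(y_2,b)<E(y_1,b).$$
\end{lemma}

\begin{proof}
By \eqref{gamma}, $\frac d{dy}\ln G(y,\Gamma)=r'/q-\mu G_c$. Hence
$$\ln w=\ln G(y,\Gamma)-\ln G(0,b)-\int_0^y\frac{r'(v)}{q(v,\Gamma(v,b))}\,dv .$$
The right side is continuously differentiable in $b$, and
\begin{equation}\label{E}
E(y,b)=\frac{G_c}G(y,\Gamma)\,w-\frac{G_c}G(0,b)+\int_0^y\frac{r'\,k'(\Gamma)\,w}{q^2}\,dv .
\end{equation}
We have $G_c/G=1/c-k'/q$, whose partial derivative in $y$ is $-r'k'/q^2$. Using $\Gamma_y=-\mu G$ and $w_y=-\mu G_cw$, we find that the first term of \eqref{E} has the $y$-derivative $-(r'k'/q^2+\mu G_{cc})w$ at every point. This proves \eqref{Ey}. We also have
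\begin{equation}\label{Gcc}
G_{cc}=-\frac{ck''}{q^2}-\frac{2k'}q\,G_c=\frac1{q^2}\Big[\frac{2ck'^2}q-2k'-ck''\Big].
\end{equation}

(a) Assume (K). Then $2ck'^2/k-2k'-ck''=k^2(c/k)''\ge0$. Since $0<q<k$, \eqref{Gcc} gives $G_{cc}>0$, so $E$ is strictly decreasing in $y$.

(b) Assume (U). On $[y_1,y_2]$ we have $\Gamma\ge\Gamma(y_2,b)=c_{opt}(y_2)>c_{infl}$, so $k''(\Gamma)<0$. Let $a$ be the largest number in $[y_1,y_2]$ such that $\beta\ge b$ on $[y_1,a]$. Then $\beta(a)=b$. On $[y_1,a]$ we have $G_c\le0$, hence $G_{cc}>0$ by \eqref{Gcc}, and $E$ is strictly decreasing there. If $a=y_2$, we are done.

If $a<y_2$, there are points $v>a$, arbitrarily close to $a$, with $\beta(v)<b$. At these points
$$c_{opt}(v)<\Gamma(v,b)<\Gamma(a,b)=c_{opt}(a),$$
so $r(v)<r(a)$. By (U), $a\ge y_m$. Hence $r'\le0$ on $[a,y_2]\subset[0,L]$, and $r'$ does not vanish identically there. Since $G_c(y,\Gamma)=0$ at both $y=a$ and $y=y_2$, \eqref{E} gives
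$$E(y_2,b)-E(a,b)=\int_a^{y_2}\frac{r'\,k'(\Gamma)\,w}{q^2}\,dv<0 .$$
Together with $E(a,b)\le E(y_1,b)$, this completes the proof.
\end{proof}

\begin{lemma}\label{order}
Assume (U) or (K). Let $z_0<b'<b''\le b^*$, and let $y'$ and $y''$ minimize $w(\cdot,b')$ and $w(\cdot,b'')$, respectively. Then $y'\le y''$.
\end{lemma}

\begin{proof}
Suppose that $y''<y'$. By Lemma \ref{coord}, $\beta(y')=b'$ and $\beta(y'')\ge b''$, and the function
$$F(b)=\ln m_{y'}(b)-\ln w(y'',b),\qquad b'\le b\le b'',$$
is continuous. The minimizing properties of $y'$ and $y''$ give $F(b')\le0\le F(b'')$.

Fix $b\in[b',b'')$, and let $v\ge y'$ attain $m_{y'}(b)$. Then $\beta(v)=b$. For $v>y'$ this is Lemma \ref{coord}(ii), and for $v=y'$ it follows from $b\le\beta(y')=b'\le b$. Since $\beta(y'')\ge b$, Lemma \ref{single} gives $E(v,b)<E(y'',b)$. For $\tilde b$ slightly larger than $b$, therefore,
$$F(\tilde b)\le\ln w(v,\tilde b)-\ln w(y'',\tilde b)<\ln w(v,b)-\ln w(y'',b)=F(b).$$
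So $F$ attains its minimum only at $b''$. This contradicts $F(b')\le F(b'')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{order}, $\xi$ is nondecreasing on $(z_0,b^*]$. By Lemma \ref{coord}, $\xi(b)=0$ when $b<\min_{[0,L]}\beta$, and this minimum exceeds $z_0$. Also $\beta(\xi(b))=b$ whenever $\xi(b)>0$, so $\xi$ takes no positive value twice.

We check that $A=A_{opt}$ is a plan. It is nondecreasing, takes values in $(z_0,b^*]$, and equals $b^*$ on $[\xi(b^*),L]$, where $\xi(b^*)<L$. A jump of $A$ at some $y>0$ would make $\xi$ equal to $y$ on an interval, which is impossible. Every $b\in(z_0,A(0+))$ has $\xi(b)=0$, so $A$ is also continuous at $0$. For $y<L$, the inequality $y<Y(A(y))$ is clear if $A(y)=b^*$. Otherwise, let $b\downarrow A(y)$. Then $\xi(b)>y$ and $\beta(\xi(b))=b$, so $\xi(b)$ tends to a point $v\ge y$ with $\beta(v)=A(y)$. Hence $y\le v<Y(A(y))$.

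The definitions give $\xi(b-)\le\xi_A(b)\le\xi(b)$, so $\xi_A=\xi$ a.e. By \eqref{cost}, the $AUC$ of the schedule realizing $A$ is the right side of \eqref{value}.

A solution of Problem \ref{p2} exists by Theorem \ref{thstruct}. Any solution realizes a plan $\tilde A$, and by \eqref{cost} its $AUC$ is at least the right side of \eqref{value}. This proves (ii), and shows that $\xi_{\tilde A}(b)$ minimizes $w(\cdot,b)$ for a.e.\ $b$. By Lemma \ref{order}, for $b<b^*$ all minimizers lie in $[\xi(b),\xi(b+)]$, so $\xi_{\tilde A}=\xi=\xi_A$ a.e. Now $\tilde A(y)-z_0$ is the Lebesgue measure of $\{b:\xi_{\tilde A}(b)\le y\}$, and likewise for $A$. Hence $\tilde A=A$, which proves uniqueness and (i).

For a target $L'<L$ the hypotheses still hold, and the functions $\Gamma,w,m,\xi$ are unchanged. Only $b^*$ is replaced, by $Y^{-1}(L')$. The optimal plan becomes $\min\{A_{opt},Y^{-1}(L')\}$, and (iii) follows from \eqref{chain} and (ii).
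\end{proof}

\begin{proof}[Proof of Corollary \ref{conj}]
Condition (U) holds with $y_m=L$. For $0\le y<v\le L$ we have
$$\Gamma(y,\beta(v))>\Gamma(v,\beta(v))=c_{opt}(v)\ge c_{opt}(y).$$
Thus $\beta$ increases strictly, from $\beta(0)=c_{opt}(0)$ to $\beta(L)>b^*$. By Lemma \ref{coord}(i), $\xi(b)=0$ for $b\le c_{opt}(0)$, and $\xi(b)=\beta^{-1}(b)$ otherwise. Hence $A_{opt}=\min\{\beta,b^*\}$, which is the schedule in (i). By \eqref{sign}, the infusion period contributes the stated integral to the $AUC$. The subsequent decay contributes $c_{opt}(y_s)/\mu$.

For constant $r$, integrating \eqref{gamma} gives $\mu[Y(b)-y]=\int_{z_0}^{\Gamma(y,b)}(k(c)-r)c^{-1}\,dc$. So $b^*\le c_{opt}$ exactly when $\rho\ge\mu L$, and otherwise $y_s=L-\rho/\mu$. This gives (ii).
\end{proof}

\section{Application to Hill-type kill curves}\label{hill}

For the Hill function,
$$k(c)=k_{max}\frac{c^\gamma}{C_{50}^\gamma+c^\gamma},\qquad
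\frac c{k(c)}=\frac{c+C_{50}^\gamma c^{1-\gamma}}{k_{max}}.$$
Assumptions (A1)--(A3) hold for all $\gamma>0$, and (K) holds exactly when $\gamma\ge1$. Theorem \ref{main} thus applies to every growth law satisfying (G) if $\gamma\ge1$, and to those also satisfying (U) if $\gamma<1$.

For $\gamma=1$ we have $h(c)=k_{max}\,c^2/(C_{50}+c)^2$. Solving $h(c)=r(y)$ and substituting in \eqref{track} gives
\begin{equation}\label{emax}
c_{opt}(y)=\frac{C_{50}\sqrt{r(y)}}{\sqrt{k_{max}}-\sqrt{r(y)}},\qquad
u(y)=c_{opt}(y)\left[\mu+\frac{r'(y)}2\sqrt{\frac{k_{max}}{r(y)}}\,\right].
\end{equation}

\begin{example}
Take $\gamma=1$ and the immune response \eqref{immune}, with the illustrative rates $r_0=1$, $\kappa=0.8$, $k_{max}=5.4$ and $\mu=0.25$ per hour. Let $B_0=10B_{50}$ and $LR_{target}=7$. Then (G) and (U) hold. At $y_1=\ln10$, where $B=B_{50}$, we have $r=0.6$ and $r'=-0.2$. By \eqref{emax}, $u(y_1)=-0.05\,c_{opt}(y_1)<0$. Since $r<1$,
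$$W\le\frac{k_{max}}\mu\ln\Big(1+\frac{c_+}{C_{50}}\Big)\le21.6\,\ln\frac1{1-5.4^{-1/2}}<12.2<6\ln10=L-y_1 .$$
By Corollary \ref{pauses}, the unique optimal schedule withholds the drug while the load passes through $B_{50}$, and resumes dosing later.
\end{example}

Any number $N$ of interruptions can be forced, for any Hill function and any $\mu$. Take $r$ nonincreasing, with values in a fixed compact subinterval of $(0,k_{max})$. This bounds $W$ independently of the shape of $r$ and of $L$. Choose $y_1,\dots,y_N,L$ spaced further apart than this bound, and let $r$ descend steeply at each $y_j$. Since $c_{opt}'=r'/h'(c_{opt})$, sufficiently steep descents make $u<0$ near each $y_j$, and Corollary \ref{pauses} applies.

The next result shows that the threshold $\gamma=1$ is exact.

\begin{prop}\label{sharp}
For every Hill function with $\gamma<1$ and every $\mu>0$, there are $r$ and $L$ satisfying (G) for which the minimal $AUC$ in Problem \ref{p2} is strictly larger than the right side of \eqref{value}.
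\end{prop}

\begin{proof}
We construct $r$ so that the order in Lemma \ref{order} is reversed. Fix $\sigma_0\in(\gamma,\frac{1+\gamma}2)$ and a small $\delta>0$. Let $\sigma$ be a smooth function on $[0,\infty)$, with $\sigma'(0)=-2$, that decreases from $1$ to $\sigma_0$ on $[0,\delta]$, equals $\sigma_0$ on $[\delta,1/\delta]$, increases to $2$ on $[1/\delta,1/\delta+1]$, and equals $2$ afterwards. Put $\tau(x)=\int_0^x\sigma$. For small $\delta$ there is $P>1/\delta+1$ with $\tau(x)<x$ on $(0,P)$ and $\tau(P)=P$. As $\delta\to0$,
$$I=\int_0^P(1+\gamma-2\sigma)\,\sigma e^{-\tau}\,dx\to1+\gamma-2\sigma_0>0,$$
since the measure $\sigma e^{-\tau}dx$ has mass at most $1$ and its mass on $[\delta,1/\delta]$ tends to $1$. Fix $\delta$ with $I>0$.

Take a small $c_2>0$, and put $b=c_2e^P$. For $0\le x\le P$, write $c=c_2e^x$ and set
$$R(x)=k(c)-\frac{ck'(c)}{\sigma(x)},\qquad
\hat y(x)=\frac1\mu\int_x^P[k(c_2e^s)-R(s)]\,ds,\qquad y_2=\hat y(0).$$
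Since $ck'<\gamma k$, we have $0<R<k(c)$. Define $r$ on $[0,y_2]$ by $r(\hat y(x))=R(x)$. For the Hill function,
$$\eta(c):=-\frac{ck''(c)}{k'(c)}=1-\gamma+2\gamma\frac{k(c)}{k_{max}}<2 .$$
Hence $R'(0)=c_2k'(c_2)(\eta(c_2)-2)<0$, so $r'(y_2)>0$. We can therefore extend $r$ to a $C^1$ function on $\Real$, with bounded derivative and values in a compact subinterval of $(0,k_{max})$, so that $r\ge r(y_2)$ on $[y_2,\infty)$. Take any $L>Y(b)$.

By construction $\Gamma(\hat y(x),b)=c_2e^x$, and along this curve $qG_c=1-\sigma$. Thus $\beta(0)>b=\beta(y_2)$, and \eqref{w} gives $w(\hat y(x),b)=e^{x-\tau(x)}$. For $y>y_2$ we have $\Gamma<c_2\le c_{opt}(y)$, so $w$ increases there. The minimizers of $w(\cdot,b)$ are therefore exactly $0$ and $y_2$, and $m(b)=1$. By \eqref{Ey} and \eqref{Gcc},
$$c_2E(y_2,b)=\int_0^P\big(2-\eta(c_2e^x)-2\sigma\big)\,\sigma e^{-\tau}\,dx\to I\qquad(c_2\to0).$$
Fix $c_2$ with $E(y_2,b)>0$.

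For $\tilde b$ slightly below $b$ we have $w(y_2,\tilde b)<1$, so $0$ does not minimize $w(\cdot,\tilde b)$. For $\tilde b$ slightly above $b$, we claim that $0$ is the only minimizer. Otherwise there would be $b_n\downarrow b$ and $v_n\to v$ with $\beta(v_n)=b_n$ and $w(v_n,b_n)\le1$. Then $\beta(v)=b$ and $w(v,b)\le1$, so $v=y_2$. But $E>0$ near $(y_2,b)$, which gives $w(v_n,b_n)>w(v_n,b)\ge1$ for large $n$, a contradiction.

Consequently no nondecreasing function selects a minimizer of $w(\cdot,\tilde b)$ for a.e.\ $\tilde b\in(z_0,b^*]$. By Theorem \ref{thstruct} and Lemma \ref{plans}, the minimal dose is given by \eqref{cost} for some nondecreasing $\xi_A$. It is therefore strictly larger than $z_0+\int_{z_0}^{b^*}m$.
\end{proof}

\section{Discussion}\label{discussion}

With exponential growth and one-compartment pharmacokinetics, the bolus+continuous schedule of \citet{katriel} cannot be improved. The effect of nonlinear growth depends on its direction. When a falling load speeds up growth, as under crowding, the infusion remains uninterrupted and follows a rising concentration. When a falling load slows growth, as under saturable immunity, the ideal concentration may fall faster than the drug is eliminated, and it can be optimal to suspend dosing. Drug withdrawal has been studied for persister cells \citep{cogan,gunnarsson}, where it lets tolerant cells become sensitive again. The interruptions found here occur in a homogeneous population, and the load keeps falling throughout them.

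The closest results for nonlinear growth known to us concern cancer chemotherapy. \citet{fernandez} catalogued optimal controls for the Gompertz model under several pharmacokinetic and pharmacodynamic assumptions. \citet{leszczynski} and \citet{ledzewicz} applied the maximum principle to models with nonlinear growth and pharmacometrics. Theorem \ref{thstruct} is in the spirit of these works: \eqref{ham} is the vanishing of the Hamiltonian, and the infusion periods are singular arcs. Theorem \ref{main} goes beyond necessary conditions by identifying the global optimum, whatever its number of interruptions.

Optimization over monotone functions is treated by ironing in mechanism design \citep{myerson,toikka}, and solving such a problem one level set at a time is a known device in isotonic regression (see \citealp{jordan}). We have borrowed that device in \eqref{cost}. Under (K), the order of the level sets comes from convexity, as it commonly does in those settings. Under (U), the function $G(y,\cdot)$ need not be convex, and the order comes from identity \eqref{E}.

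Several matters remain outside our results.

(1) Other growth laws. When neither (U) nor (K) holds, we have Theorem \ref{thstruct}, the reduction in Lemma \ref{plans} and a lower bound, but no general formula. Assumption (G) also excludes loads at which the host clears the infection unaided.

(2) Other pharmacokinetics. An absorption phase or a peripheral compartment adds a state variable. The dose-free trajectories are then no longer labelled by a single number, and our argument does not apply.

(3) Additional biology. We treat immune killing as an instantaneous function of the load. An immune response with its own dynamics, persister cells and resistant strains would each require a separate analysis.

\end{document}
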